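# Optimal Decision Tree and Adaptive Submodular Ranking with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Optimal Decision Tree* problem, a learner performs tests adaptively to identify one of $m$ hypotheses drawn from a known prior. In the noisy version, some entries of the test-hypothesis matrix are missing. Existing approximation algorithms for the expected cost must be told the distribution of these entries. We determine the approximability of the problem when this distribution is unknown and may be arbitrarily correlated, so that a policy is judged under the least favorable noise.

We give an $O(\sqrt m\log m)$-approximation and show that the exponent $1/2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Polynomial hardness persists for independent coins whose biases are known to within any fixed tolerance. We also determine the rate at which past cases remove this hardness. With $s$ training cases the ratio is $O(\sqrt{1+m/(s+1)}\,\log m)$, and the exponent is optimal for every $s=m^\gamma$ with $\gamma<1$. Thus $m$ cases restore the logarithmic ratio of the noiseless problem, however many entries are missing. The algorithm also works online without a prior, and it extends to *Adaptive Submodular Ranking*.

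## 1 Introduction

An instance of the *Optimal Decision Tree* (ODT) problem consists of $m$ hypotheses, a prior over them, and a matrix listing the outcome of each test under each hypothesis. Tests are performed until the true hypothesis is determined, and the aim is to minimize their expected number. This is a standard model of diagnosis and Bayesian active learning. Its approximability is $\Theta(\log m)$ (Gupta et al., 2017; Chakaravarthy et al., 2011).

Real matrices have gaps. The toxic-chemical data studied by Jia, Navidi, Nagarajan and Ravi (2023), for instance, marks many outcomes as unknown. They write $\star$ for such an entry and model it as an independent fair coin that is tossed only once. For the resulting problem of *ODT with Noise* (ODTN), they obtain the ratio $O(\min\{r,c\}+\log m)$, where $r$ and $c$ bound the number of stars per test and per hypothesis. They also treat a generalization called *Adaptive Submodular Ranking with Noise* (ASRN).

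Jia et al. note that independence is a strong assumption. A further difficulty is that an entry marked unknown does not come with a probability. We therefore ask what can be guaranteed when the learner knows where the stars are, but not how they are filled.

We judge a policy by its *robust cost*, which is its expected cost under the prior and the least favorable noise. Two neighboring problems suggest that the answer should be logarithmic. One has a prior and no stars. The other has arbitrary stars and a worst-case hypothesis. We show that their combination is polynomially hard, and that the hardness disappears once enough cases have been seen.

| Hypothesis | Missing entries | Polynomial-time ratio | Reference |
|---|---|---|---|
| prior | none | $\Theta(\log m)$ | see above |
| worst case | arbitrary | $O(\log m)$ | Hanneke (2006); Guillory and Bilmes (2010) |
| prior | independent, fair | $O(\min\{r,c\}+\log m)$ | Jia et al. (2023) |
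| prior | independent, probabilities in $[1-p,p]$ | not $m^{\frac12\log_2(2p)-\eta}$ | Theorem 10 |
| prior | arbitrary | $O(\sqrt m\log m)$, not $m^{1/2-\eta}$ | Theorems 8 and 10 |
| prior | arbitrary, $m$ training cases | $\Theta(\log m)$ | Theorem 8 |

*Table 1: Approximability with missing entries. Lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and hold for every fixed $\eta>0$.*

### 1.1 Contributions

Our results fall into three parts.

1. **An Algorithm for Arbitrary Noise.** We give a greedy algorithm that keeps a *credit* for each hypothesis and postpones the hypotheses whose credit runs out. It applies to ASRN with arbitrary costs. There $\log m$ becomes $\log\frac m\varepsilon$, where $\varepsilon$ is the separability defined in Section 2.

   (a) **Training Cases:** With $s\ge0$ training cases, its ratio is $O(\sqrt{1+m/(s+1)}\,\log m)$; see Theorem 8.

   (b) **No Prior:** On any sequence of cases, its total cost is within $O(\log m)$ of the robust cost of the best fixed policy in hindsight, provided that policy is charged for one extra case of each hypothesis; see Theorem 7.

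2. **Matching Hardness.** Theorem 10 gives the following lower bounds for binary tests, unit costs and the uniform prior.

   (a) **Optimal Exponent:** With $m^\gamma$ training cases, the ratio $m^{(1-\gamma)/2-\eta}$ is impossible. An optimal robust policy needs no data at all, so the benefit of training is purely computational.

   (b) **Nearly Fair Coins:** The problem stays polynomially hard when the stars are independent and all their probabilities lie in, say, $[0.49,0.51]$. The hard instances have $c\le m^\eta$, so for exactly fair coins the algorithm of Jia et al. approximates them within $O(m^\eta)$.

3. **The Form of the Reduction.** Our reduction is non-uniform and uses a hybrid argument over many formulas. Some departure from the usual method is necessary. Unless $\mathrm P=\mathrm{NP}$, no deterministic reduction from SAT that treats the policy as a black box can prove a superlogarithmic bound; see Proposition 9.

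### 1.2 Related Work

For noiseless ODT, simpler logarithmic approximations were recently given by Zhuo and Nagarajan (2025) and Szyfelbein (2026). Navidi et al. (2020) introduced adaptive submodular ranking and proved the ratio $O(\log\frac m\varepsilon)$. Noisy versions were studied by Golovin et al. (2010), Chen et al. (2017), Gan et al. (2021) and Jia et al. (2023). These four works assume a known noise distribution and compete with the optimum for that distribution. Their guarantees are therefore incomparable with ours. Tan and Nagarajan (2026) study uncertain probabilities for non-adaptive $k$-of-$n$ testing.

The closest algorithmic work is the interactive submodular set cover of Guillory and Bilmes (2010). They allow adversarial responses and minimize the worst case over hypotheses. We use their potential function. Our Lemma 6 adapts their argument, which descends from the extended teaching dimension (Hegedüs, 1995; Hanneke, 2006). The credits resemble those in the Landlord caching algorithm of Young (2002), and Theorem 7 is an analogue of static optimality for search trees (Sleator and Tarjan, 1985).

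The reduction starts from the theorem of Håstad (2001) on linear equations. It uses the predicate of Samorodnitsky and Trevisan (2000), the direct-sum idea of Chan (2016), and folded tables (Bellare et al., 1998). Hypotheses correspond to accepting views of a verifier, as in Feige et al. (1996), and are sampled as in Berman and Schnitger (1992). What is new is the use of these tools to hide *which hypotheses deserve priority*.

That extra data can replace computation was shown for PAC learning by Decatur et al. (2000), and from worst-case assumptions by Blanc et al. (2025).

## 2 Preliminaries

### 2.1 Decision Trees and Submodular Ranking

An ODTN instance has hypotheses $[m]$, a prior $\pi$ with positive entries, and $n$ tests of unit cost. Each pair of test and hypothesis has an entry in $\{+1,-1,\star\}$. An outcome eliminates the hypotheses whose entry is the opposite sign. We assume *identifiability*: any two hypotheses have opposite signs on some test. Testing ends when one hypothesis remains.

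An ASRN instance has *elements* $[n]$ with costs $c_e\ge1$, a finite set $\Omega$ of responses, and *scenarios* $[m]$ with prior $\pi$. Scenario $i$ allows a nonempty set $r_i(e)\subseteq\Omega$ of responses to element $e$. A star corresponds to $r_i(e)=\Omega$. We write $\Omega(i)=\prod_e r_i(e)$.

A *history* $\psi$ is a set of element-response pairs with distinct elements. It is *consistent* with $i$ if $i$ allows all its responses. Each scenario has a monotone submodular function $f_i:2^{[n]\times\Omega}\to[0,1]$, given by a value oracle. We require $f_i(\emptyset)=0$, and $f_i=1$ on every complete history consistent with $i$. The *separability* $\varepsilon$ is the smallest positive marginal value of any $f_i$. Hence, for $\psi$ consistent with $i$, either $f_i(\psi)=1$ or $f_i(\psi)\le1-\varepsilon$. Throughout,
$$L:=1+\ln(m/\varepsilon).$$

A *policy* $\Phi$, possibly randomized, maps each history to an unselected element. A *case* is a pair $(i,\omega)$ of a target scenario and a response vector $\omega\in\Omega(i)$. The *cover time* $C(i,\Phi\mid\omega)$ is the cost that $\Phi$ incurs on responses $\omega$ until $f_i$ reaches $1$.

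ODTN is the special case in which $f_i(\psi)$ is the fraction of the other hypotheses that $\psi$ eliminates. In this case $L=O(\log m)$.

### 2.2 Unknown Noise

**Definition 1 (Noise Law).** A *noise law* $\nu$ assigns to each scenario $i$ a distribution $\nu_i$ on $\Omega(i)$. The cost of a policy under $\nu$ is
$$\mathrm{Cost}(\Phi,\nu)=\sum_i\pi_i\,\mathbb E_{\omega\sim\nu_i}\big[C(i,\Phi\mid\omega)\big].$$
In ODTN, the law $\nu$ is *$p$-bounded* if, under each $\nu_i$, the stars are independent and each equals $+1$ with a probability in $[1-p,p]$.

**Definition 2 (Depth and Robust Cost).** The *depth* of scenario $i$ is $d_i(\Phi)=\max_{\omega\in\Omega(i)}\mathbb E[C(i,\Phi\mid\omega)]$. The *robust cost* and its optimum are
$$\mathrm{Rob}(\Phi)=\max_\nu\mathrm{Cost}(\Phi,\nu)=\sum_i\pi_id_i(\Phi),\qquad \mathrm{OPT}=\min_\Phi\mathrm{Rob}(\Phi).$$
Restricting $\nu$ to $p$-bounded laws defines $\mathrm{OPT}_p$.

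All expectations include the coins of the policy. Point masses are $1$-bounded, so $\mathrm{OPT}_1=\mathrm{OPT}$.

**Definition 3 (Approximation with Training Cases).** An algorithm receives the instance and $s$ independent training cases $(i,\omega)$, with $i$ uniform in $[m]$ and $\omega\sim\nu_i$. It is not given $\nu$. It then acts as a policy on a fresh case drawn from $\pi$ and $\nu$. It has *ratio* $\rho$ if its expected cost on that case is at most $\rho\cdot\mathrm{OPT}$ for every $\nu$. The ratio for $p$-bounded noise is defined in the same way, using $p$-bounded laws and $\mathrm{OPT}_p$.

**Remark 4 (Choice of Benchmark).** By the minimax theorem, $\mathrm{OPT}$ is also the optimal cost when the least favorable law is known.

Competing with the optimum for the *actual* law is impossible, even with unlimited time. Let $m$ be a power of two. Give each hypothesis a *personal test*, which is $+1$ for it and $-1$ for all others. Add $\log_2^2m$ tests consisting only of stars. Split their outcome strings at random into $m$ equal classes, and let $\nu_i$ be uniform on class $i$. A policy that knows $\nu$ pays $\log_2^2m+1$. Given only polynomially many training cases, the fresh string is almost independent of the target, and every algorithm pays $\Omega(m)$.

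## 3 A Credit-Based Greedy Algorithm

When the noise is known, the nodes at one depth of a decision tree divide the probability mass among themselves. The usual greedy analyses rely on this. With unknown noise, a scenario with many stars can survive at full weight in many nodes. A few deep scenarios can then slow the search for many shallow ones. We limit this effect by making scenarios pay for each delay they take part in.

### 3.1 The Greedy Score

The algorithm is given weights $\kappa_i>0$. It works in *levels* $k=0,\dots,k^*$, where $k^*=\lceil\log_2(8\sum_ec_e)\rceil$. It keeps a credit $z_{i,k}$ for each scenario and level. The credits start at $\kappa_i$ and persist from case to case.

At history $\psi$ and level $k$, the *active set* is
$$A=\{i:\ \psi\text{ is consistent with }i,\ \ f_i(\psi)<1,\ \ z_{i,k}>0\}.$$
Let $g_i=1-f_i(\psi)$ and $G=\sum_{i\in A}g_i$. For an unselected element $e$ and a response $o$, define
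$$\Delta_i(e,o)=\begin{cases}f_i(\psi\cup\{(e,o)\})-f_i(\psi)&\text{if }o\in r_i(e),\\ g_i&\text{otherwise,}\end{cases}\qquad \mathrm{Score}(e)=\min_{o\in\Omega}\sum_{i\in A}\Delta_i(e,o).$$
Selecting $e$ reduces $G$ by at least $\mathrm{Score}(e)$, whatever the response.

> **Algorithm 1 (processing one case)**
>
> 1. Set $\psi\leftarrow\emptyset$.
> 2. For $k=0,\dots,k^*$, repeat the following while $A\ne\emptyset$.
>    - *Greedy step.* If some unselected $e$ has $\mathrm{Score}(e)\ge c_eG/2^k$, select the first such $e$ and add its response to $\psi$.
>    - *Charging step.* Otherwise, let $\lambda=\min_{i\in A}z_{i,k}/g_i$, and subtract $\lambda g_i$ from $z_{i,k}$ for every $i\in A$.
> 3. *Refill.* When the target $i$ is revealed, reset to $\kappa_i$ every credit $z_{i,k}$ that equals $0$.

Each charging step empties a credit, so a level has at most $m+n$ steps. Each step adds polynomially many bits to the common denominator of the credits. The running time is therefore polynomial. In ODTN, the tests themselves reveal the target.

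**Lemma 5 (Cost of a Level).** *In one case, the elements selected at level $k$ cost at most $2^kL$.*

*Proof.* A greedy step multiplies $G$ by at most $1-c_e/2^k\le\exp(-c_e/2^k)$, and a charging step does not increase $G$. We have $G\le m$ at the start of the level and $G\ge\varepsilon$ just before its last selection. So the earlier selections cost at most $2^k\ln(m/\varepsilon)$. The last one has $c_e\le2^k$, because $\mathrm{Score}(e)\le G$. ∎

### 3.2 What a Charging Step Certifies

When no greedy step is available, most of $G$ belongs to scenarios that are deep. This holds for every policy we might compare with.

**Lemma 6 (Charges Fall on Deep Scenarios).** *At a charging step of level $k$, every policy $\Phi$ and every $B>0$ satisfy*
$$\sum_{i\in A:\ d_i(\Phi)\le B}g_i\ \le\ \frac{4B}{2^k}\,G.$$

*Proof.* For each unselected $e$, choose a response $x_e$ with $\sum_{i\in A}\Delta_i(e,x_e)<c_eG/2^k$. For each selected $e$, let $x_e$ be the observed response. For $i\in A$, choose $\omega^i\in\Omega(i)$ that agrees with $x$ wherever $x_e\in r_i(e)$.

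Fix the coins of $\Phi$ and run it from the empty history on the responses $x$. Let $E$ be the longest initial segment of its selections that costs at most $2B$. Let $E'\subseteq E$ consist of the elements that do not appear in $\psi$. We claim that, for $i\in A$,
$$C(i,\Phi\mid\omega^i)\le2B\quad\Longrightarrow\quad\sum_{e\in E'}\Delta_i(e,x_e)\ge g_i.$$

- Suppose $x_e\notin r_i(e)$ for some $e\in E$. Then $e\in E'$, because $\psi$ is consistent with $i$. This element alone contributes $g_i$.
- Otherwise, the runs on $x$ and on $\omega^i$ agree until the budget $2B$ is exceeded. So the responses $x$ on $E$ cover $f_i$. By monotonicity, $\psi$ together with the responses on $E'$ also covers $f_i$, and submodularity gives the claim.

Summing over $A$,
$$\sum_{i\in A}g_i\,\mathbf 1\big[C(i,\Phi\mid\omega^i)\le2B\big]\le\sum_{e\in E'}\frac{c_eG}{2^k}\le\frac{2B}{2^k}G.$$
Now average over the coins. If $d_i(\Phi)\le B$, the indicator has expectation at least $1/2$ by Markov's inequality. ∎

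Every depth is at most $\sum_ec_e\le2^{k^*}/8$. A charging step at level $k^*$ would therefore give $G\le G/2$, so none occurs. In particular, the algorithm always covers the target.

### 3.3 The Guarantees

**Theorem 7 (Online Guarantee).** *Run Algorithm 1 on any finite nonempty sequence of cases with targets $i_1,i_2,\dots$, and let $C_t$ be its cover time in case $t$. For any policy $\Phi$, put*
$$D=\sum_t\kappa_{i_t}d_{i_t}(\Phi),\qquad D_0=\sum_{i\in[m]}\kappa_id_i(\Phi).$$
*Then*
$$\sum_t\kappa_{i_t}C_t\le65\,L\,\sqrt{D\,(D+D_0)}.$$

*Proof.* Write $d_i=d_i(\Phi)$. Say that case $t$ is *lost at level $k$* if $z_{i_t,k}=0$ just before its refill. If the case is not lost at level $k$, then its target is covered by the end of that level, since $A$ is then empty. Applying Lemma 5 up to the first such level gives
$$C_t\le L\Big(1+2\sum_k2^k\,\mathbf 1[t\text{ is lost at level }k]\Big).\tag{1}$$

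Fix $\alpha\ge1$ and a level $k$. Define
$$U=\{i:d_i>2^k/8\},\qquad W=\{i:d_i\le2^k/(8\alpha)\}.$$
By Lemma 6, each charging step at this level takes at least half of its total from $U$, and at most a $1/(2\alpha)$ fraction from $W$. So $W$ pays at most $1/\alpha$ times what $U$ pays.

The set $U$ pays at most its initial credit plus its refills. On the other hand, each lost case with target $i$ is preceded by a payment of exactly $\kappa_i$ since $z_{i,k}$ was last set to $\kappa_i$. Separating the lost cases according to whether the target is in $W$, we obtain
$$\sum_{t\text{ lost at }k}\kappa_{i_t}\ \le\ \sum_{t:\,i_t\notin W}\kappa_{i_t}+\frac1\alpha\Big(\sum_{i\in U}\kappa_i+\sum_{t:\,i_t\in U}\kappa_{i_t}\Big).$$

Multiply by $2^k$ and sum over $k$. Since $\sum_{k:\,2^k<y}2^k\le2y$, the right side sums to at most $16\alpha D+16(D_0+D)/\alpha$. All depths are at least $1$, so (1) yields
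$$\sum_t\kappa_{i_t}C_t\le L\big(D+32\alpha D+32(D+D_0)/\alpha\big).$$
Choose $\alpha=\sqrt{(D+D_0)/D}$. ∎

With all weights equal to $1$, the algorithm uses no prior, and its total cost is at most $65L\big(\sum_td_{i_t}(\Phi)+\sum_id_i(\Phi)\big)$. It is deterministic, so this holds even if the targets and responses are chosen adaptively against it.

**Theorem 8 (Approximation with Training Cases).** *For every $s\ge0$, ASRN with unknown noise has a polynomial-time algorithm with $s$ training cases and ratio*
$$65\,L\,\sqrt{1+\frac m{s+1}}.$$
*For $s=0$ the algorithm is deterministic.*

*Proof.* Use the weights $\kappa=\pi$. Let $\Phi_t$ be the policy that Algorithm 1 follows after processing the first $t-1$ training cases. Choose $t$ uniformly from $\{1,\dots,s+1\}$ and use $\Phi_t$.

For the analysis, append one more independent case with a uniform target. Case $t$ is independent of $\Phi_t$, so
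$$\mathbb E[\pi_{i_t}C_t]=\tfrac1m\,\mathbb E[\mathrm{Cost}(\Phi_t,\nu)].$$
Apply Theorem 7 with an optimal $\Phi$. Then $D_0=\mathrm{OPT}$ and $\mathbb E[D]=\frac{s+1}m\mathrm{OPT}$. The function $\sqrt{D(D+D_0)}$ is concave in $D$, so Jensen's inequality gives
$$\frac1m\sum_{t=1}^{s+1}\mathbb E[\mathrm{Cost}(\Phi_t,\nu)]\le65L\cdot\frac{s+1}m\,\mathrm{OPT}\cdot\sqrt{1+\frac m{s+1}}.\qquad∎$$

For ODTN with $s\ge m$, the ratio is $O(\log m)$. This is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, training cases for a noiseless instance can be simulated, so the lower bound of Chakaravarthy et al. (2011) applies.

### 3.4 Sharing Credits Across the Tree

The same analysis restricts the form that a hardness proof can take.

**Proposition 9 (Shared Credits).**

*(a) Every instance has a policy of robust cost at most $65L\cdot\mathrm{OPT}$ that runs in polynomial time, given $m(k^*+1)$ bits of advice.*

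*(b) Consider oracles that assign to each instance a decision tree of robust cost at most $65L\cdot\mathrm{OPT}$, and that are queried one node at a time. If a deterministic polynomial-time algorithm decides SAT with every such oracle, then $\mathrm P=\mathrm{NP}$.*

*Proof.* Build a decision tree using one global table of credits, with $\kappa=\pi$ and no refills. A node stores a history and a level. To expand it, resume Algorithm 1 from that point until it selects an element or finishes. Nodes may be expanded in any order in which parents precede children.

Credits only decrease, so Lemma 5 holds along every path. Let $N_k$ be the set of scenarios whose level-$k$ credit is eventually zero. As in (1), scenario $i$ has depth at most $L(1+2\sum_k2^k\mathbf 1[i\in N_k])$ in the tree.

Let $d_i$ be the depths of an optimal policy. By Lemma 6, the total charge at level $k$ is at most $2\pi(\{i:d_i>2^k/8\})$. This also bounds $\pi(N_k)$. The robust cost of the tree is therefore at most $L(1+64\,\mathrm{OPT})\le65L\cdot\mathrm{OPT}$.

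For (a), rebuild the tree repeatedly, keeping the table, until one pass makes no charge. This happens because every charge empties a credit. The same bound applies to the last tree, which is determined by the set of zero credits.

For (b), keep one table for each queried instance and expand nodes on demand, ancestors first. This takes polynomial time. The answers agree with a valid oracle, obtained by completing the trees afterwards. ∎

## 4 Hardness of Approximation

Write $e_p=\frac12\log_2(2p)$. This is positive for $p>1/2$, and $e_1=1/2$.

**Theorem 10 (Hardness of Unknown Noise).** *Fix $p\in(\frac12,1]$, $\gamma\in[0,1)$ and $\eta>0$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no randomized polynomial-time algorithm with $\lfloor m^\gamma\rfloor$ training cases has ratio*
$$O\big(m^{(1-\gamma)e_p-\eta}\big)$$
*for ODTN with $p$-bounded noise. This holds for identifiable instances with the uniform prior and at most $m^\eta$ stars per hypothesis.*

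The case $p=1$ shows that the exponent in Theorem 8 is optimal.

### 4.1 Analysis Outline

Consider a guessing game on $q=b^2$ letters, with a secret set $Z$ of $b-1$ letters. A letter $a$ is drawn uniformly. The player sees a set $S\supseteq Z\cup\{a\}$ of size $b$ and guesses until it finds $a$.

A player who knows $Z$ first tries the one letter of $S\setminus Z$. This fails only when $a\in Z$, so the expected number of guesses is at most $2$. To a player who does not know $Z$, all letters of $S$ look alike, and about $\sqrt q/2$ guesses are needed.

In ODTN the matrix is public, so $Z$ must be hidden computationally. We attach a formula $\varphi_S$ to every $b$-set $S$, satisfiable exactly when $S\supset Z$. The noise keeps the letters of $S$ alive by spelling out a proof for $\varphi_S$. Soundness of the proof system prevents it from keeping many letters outside $Z$ alive. The learner sees one proof, which says nothing about the other formulas. A product of logarithmically many such games makes the gap polynomial.

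**Constants.** We may assume $\eta<e_p$. In this section $k$ denotes a large constant, and $K=k^2+2k$. Index $K$ coordinates by the rows, columns and cells of a $k\times k$ grid. Let $\mathcal C\subseteq\{\pm1\}^K$ consist of the vectors in which each cell is the product of its row and its column. This is a group of size $4^k$. Its dual is
$$\mathcal C^\perp=\Big\{J\subseteq[K]:\ \prod_{j\in J}w_j=1\text{ for all }w\in\mathcal C\Big\}.$$
The row and column coordinates of a codeword are free, and no coordinate is constant. So every nonempty $J\in\mathcal C^\perp$ contains a cell and has at least two members.

Set $b=\lfloor(2p)^{K/2}\rfloor$ and $q=b^2$. A *tag* is a $b$-subset of $[q]$. Let $\mathcal S$ be the set of tags, and put $\tau=|\mathcal S|$ and $\delta=2^{-\tau K}/q$. Choose $k$ so large that
$$K2^{K+1}\le2^\tau,\qquad q^\eta\ge4,\qquad\big(2^K|\mathcal C|\big)^{e_p-\eta}\le\frac b{100|\mathcal C|^2}.\tag{2}$$
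This is possible because $\log_2b=e_pK-O(1)$, $\log_2|\mathcal C|=O(\sqrt K)$ and $\tau\ge q$.

All formulas below have the same length $N$, and asymptotic notation refers to $N\to\infty$.

### 4.2 A Verifier for Tagged Proofs

We start from the following consequence of Håstad's theorem, proved in Appendix A.

**Lemma 11 (Base Verifier).** *There is a polynomial $N'=N'(N)\ge N$ and a polynomial-time map from formulas $\varphi$ to lists of pairs $(u,\sigma)\in[N']^K\times\{\pm1\}^K$, such that a uniformly random pair from the list has the following properties.*

*(a) If $\varphi$ is satisfiable, there are $y_1,\dots,y_K:[N']\to\{\pm1\}$ such that $(\sigma_jy_j(u_j))_{j}\in\mathcal C$ with probability at least $1/2$.*

*(b) If $\varphi$ is unsatisfiable, then for all nonempty $J\in\mathcal C^\perp$ and all $h_1,\dots,h_K:[N']\to[-1,1]$,*
$$\Big|\mathbb E\Big[\prod_{j\in J}\sigma_j\prod_{j=1}^Kh_j(u_j)\Big]\Big|\le\delta.$$

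Now suppose we have one formula $\varphi_S$ for each tag. We combine their verifiers so that they all read the same proof.

A *table* $F$ consists of $K$ *parts*
$$F_j:[N']^{\mathcal S}\times\{\pm1\}^{\mathcal S}\to[-1,1],\qquad F_j(\mathbf u,-\boldsymbol\sigma)=-F_j(\mathbf u,\boldsymbol\sigma).$$
Choose one representative from each pair $(j,\mathbf u,\pm\boldsymbol\sigma)$ and call it a *position*. A table is determined by its values on the $n_1=\mathrm{poly}(N)$ positions. A *proof* is a table with values in $\{\pm1\}$.

For each letter $a\in[q]$, a random *query* $\xi\sim Q_a$ is generated as follows, independently for each tag $S$.

1. Draw $(u^S,\sigma^S)$ from the list of $\varphi_S$.
2. Draw a mask $\mu^S$. It is uniform in $\mathcal C$ if $a\in S$, and uniform in $\{\pm1\}^K$ otherwise.

Put $\mathbf u_j=(u_j^S)_S$ and $\boldsymbol\sigma_j=(\sigma_j^S\mu_j^S)_S$. The *answer* of $F$ to the query is
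$$F[\xi]=\big(F_j(\mathbf u_j,\boldsymbol\sigma_j)\big)_{j\in[K]}.$$
A query thus reads one position from each part.

For $z\in[-1,1]^K$, let $P(z)$ be the probability that independent signs with means $z$ form a codeword:
$$P(z)=\sum_{w\in\mathcal C}\prod_j\frac{1+w_jz_j}2=\frac{|\mathcal C|}{2^K}\sum_{J\in\mathcal C^\perp}\prod_{j\in J}z_j.\tag{3}$$

Let $\beta=2p-1$. A table is *admissible* if its values lie in $[-\beta,\beta]$, except on at most one position in each part. For a set $Z$ of letters, let $\theta_Z(a)=1/b$ if $a\in Z$, and $\theta_Z(a)=1$ otherwise.

**Lemma 12 (Tagged Verifier).**

*(a) If $\varphi_S$ is satisfiable, there is a proof $F$, depending only on $S$ and $\varphi_S$, such that $\Pr_{\xi\sim Q_a}[F[\xi]\in\mathcal C]\ge1/2$ for every $a\in S$. We fix one and call it the honest proof.*

*(b) Let $|Z|=b-1$, and suppose $\varphi_S$ is unsatisfiable whenever $S\not\supset Z$. Then every admissible table $x$ satisfies*
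$$\sum_{a\in[q]}\theta_Z(a)\,\mathbb E_{\xi\sim Q_a}\big[P(x[\xi])\big]\le5|\mathcal C|\,p^K.$$

The proof is in Appendix B.

### 4.3 The Instance

Set
$$\ell=\lceil\log_2n_1\rceil,\qquad R=\lceil p^{-K\ell}\rceil,\qquad m_0=(q|\mathcal C|)^\ell R,\qquad M=\big\lceil(2m_0^\gamma)^{1/(1-\gamma)}\big\rceil.$$
The instance has $M$ *blocks* of $m_0$ hypotheses each, so $m=Mm_0=\mathrm{poly}(N)$. These choices give
$$m^\gamma\le M/2,\qquad m^{1-\gamma}\le4m_0\le8\big(2^K|\mathcal C|\big)^\ell.\tag{4}$$

The instance is built from formulas $\varphi_{B,l,S}$, one for each block $B$, coordinate $l\in[\ell]$ and tag $S$. They define query distributions $Q_{B,l,a}$. For every $B$, every $v\in[q]^\ell$, every $t\in[R]$ and every $l$, independently sample
$$\xi_l(B,v,t)\sim Q_{B,l,v_l}.$$
The hypotheses are the tuples $(B,v,t,w)$ with $w\in\mathcal C^\ell$, and the prior is uniform. There are three kinds of tests.

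- **Address tests.** These $\lceil\log_2M\rceil$ deterministic tests spell out $B$.
- **Proof tests.** There is one for each coordinate and position. Their outcomes form $\ell$ proofs $\omega_1,\dots,\omega_\ell$. Hypothesis $(B,v,t,w)$ prescribes $\omega_l[\xi_l(B,v,t)]=w_l$ for every $l$. This fixes $K\ell$ entries, and its other entries on proof tests are stars.
- **Personal tests.** Each hypothesis has a test that is $+1$ for it and $-1$ for all others.

The personal tests make the instance identifiable. Each hypothesis has at most $\ell n_1\le4^\ell\le m^\eta$ stars, by (2).

**Lemma 13 (The Optimum Is Small).** *Suppose there are $(b-1)$-sets $Z_{B,l}$ such that $\varphi_{B,l,S}$ is unsatisfiable whenever $S\not\supset Z_{B,l}$. Then, with probability at least $1-M2^{-5^\ell}$ over the queries,*
$$\mathrm{OPT}_p=O\big((10|\mathcal C|)^\ell\big).$$

*Proof.* Give hypothesis $(B,v,t,w)$ the weight $\theta_B(v)=\prod_l\theta_{Z_{B,l}}(v_l)$. Consider the policy that performs all address and proof tests, and then tries the personal tests of the survivors in order of decreasing weight. Its number of personal tests is at most the total surviving weight divided by the weight of the target.

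Fix a target in block $B$ and a $p$-bounded law. The means of the proof tests form admissible tables $x=(x_1,\dots,x_\ell)$. By independence, the expected surviving weight is
$$W_B(x)=\sum_{v,t}\theta_B(v)\prod_lP\big(x_l[\xi_l(B,v,t)]\big).$$
This is affine in each entry of $x$. It therefore suffices to bound it for admissible $x$ with entries in $\{\pm\beta,\pm1\}$. There are at most $4^{\ell n_1}\le4^{4^\ell}$ such $x$.

For a fixed such $x$ and random queries, $W_B(x)$ is a sum of independent variables in $[0,1]$. By Lemma 12(b), its mean is at most $R(5|\mathcal C|p^K)^\ell\le2(5|\mathcal C|)^\ell$. Put $y=12(5|\mathcal C|)^\ell$. Since $y$ is at least six times the mean, the Chernoff bound gives $\Pr[W_B(x)\ge y]\le2^{-y}$. A union bound shows that $W_B(x)<y$ for all $B$ and $x$, with the stated probability.

Finally, for uniform $v$ we have $\mathbb E[1/\theta_B(v)]\le(1+b^2/q)^\ell=2^\ell$. Under every $p$-bounded law, the policy thus costs at most $\lceil\log_2M\rceil+4^\ell+2^\ell y$. ∎

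### 4.4 From a Policy to a Circuit for SAT

Suppose an algorithm as in Theorem 10 exists. By (2) and (4), its ratio on our instances is
$$\rho=O\big((m^{1-\gamma})^{e_p-\eta}\big)=O\Big(\big(b/(100|\mathcal C|^2)\big)^\ell\Big).\tag{5}$$
Let $\mathcal Y$ be any distribution on satisfiable formulas of length $N$, and $\mathcal N$ any distribution on unsatisfiable ones. Neither needs to be efficiently samplable. Put $T=\lfloor(b/2)^\ell/4\rfloor-1$.

The **real experiment** is as follows.

1. Choose all the $(b-1)$-sets $Z_{B,l}$ independently and uniformly. Choose a uniform block $B^*$, a uniform $t\in[R]$, and uniform letters $v_l\notin Z_{B^*,l}$. Put $S_l=Z_{B^*,l}\cup\{v_l\}$.
2. Independently draw each $\varphi_{B,l,S}$ from $\mathcal Y$ if $S\supset Z_{B,l}$, and from $\mathcal N$ otherwise. Build the instance.
3. Let $x^*_l$ be the honest proof for $\varphi_{B^*,l,S_l}$, and let $w_l=x_l^*[\xi_l(B^*,v,t)]$. Abort if some $w_l\notin\mathcal C$. Otherwise the target is $h=(B^*,v,t,w)$.
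4. Draw the training cases from the law $\nu$ defined below. Abort if one of their targets lies in block $B^*$.
5. Run the algorithm on outcomes drawn from $\nu_h$. The experiment *succeeds* if the algorithm announces $h$ after at most $T$ tests.

To define $\nu$, consider a hypothesis $(B,v',t',w')$ with $v'_l\notin Z_{B,l}$ for all $l$. Each of its stars independently agrees, with probability $p$, with the honest proofs for the tags $Z_{B,l}\cup\{v'_l\}$. All other hypotheses use fair coins. This law is $p$-bounded.

The **ideal experiment** is the same, except that all formulas of block $B^*$ are drawn from $\mathcal Y$.

**Lemma 14 (The Experiments Differ).** *The real experiment succeeds with probability at least $(\frac12-o(1))2^{-\ell}$, uniformly in $\mathcal Y$ and $\mathcal N$. The ideal experiment succeeds with probability at most $\frac14\,2^{-\ell}$.*

*Proof.* **Real experiment.** Step 3 passes with probability at least $2^{-\ell}$, by Lemma 12(a). Given this, Step 4 passes with probability at least $1/2$, by (4).

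Condition on the sets $Z_{B,l}$, the formulas and the queries. These determine the instance and $\nu$. Each hypothesis becomes the target with probability at most
$$\frac1{M(q-b+1)^\ell R}\le\frac{(2|\mathcal C|)^\ell}m,$$
independently of the training cases. Suppose the conclusion of Lemma 13 holds, and count an aborted run as using no tests. By (5), the expected number of tests is at most
$$(2|\mathcal C|)^\ell\,\rho\,\mathrm{OPT}_p=O\big((b/5)^\ell\big).$$
By Markov's inequality, more than $T$ tests are used with probability $O(0.4^\ell)$. Both this and the failure probability in Lemma 13 are $o(2^{-\ell})$.

**Ideal experiment.** Condition on $B^*$, the tags $S_l$, all formulas and queries, the coins of the algorithm, and training cases that pass Step 4. The formulas of block $B^*$ no longer depend on its sets $Z_{B^*,l}$. Hence $(v,t)$ is uniform on $S_1\times\dots\times S_\ell\times[R]$.

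For any outcomes $\omega$ of the proof tests, define a list $\mathcal L(\omega)$ as follows. Run the algorithm for at most $T$ tests, within its time bound. Answer the address tests according to $B^*$, the proof tests according to $\omega$, and every personal test with $-1$. List the hypotheses whose personal tests were performed, and the announced hypothesis if there is one.

Then $|\mathcal L(\omega)|\le T+1$. The true run agrees with this run until the personal test of $h$ is performed. So success implies $h\in\mathcal L(\omega)$.

Let $\nu^*$ be the distribution in which every proof test independently agrees with $x^*$ with probability $p$. If $(v,t)$ passes Step 3, the deterministic proof entries of the target $h(v,t)$ agree with $x^*$. Its outcome distribution is therefore $\nu^*$ conditioned on an event of probability $p^{K\ell}$, and is pointwise at most $R\nu^*$. Summing over the pairs $(v,t)$ that pass, the success probability is at most
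$$\frac1{b^\ell R}\sum_{v,t}\sum_\omega R\,\nu^*(\omega)\,\mathbf 1[h(v,t)\in\mathcal L(\omega)]\le\frac{T+1}{b^\ell}\le\frac{2^{-\ell}}4.\qquad∎$$

**Proof of Theorem 10.** We sample queries from random seeds that are independent of the formulas. For instance, if $\Lambda=\mathrm{poly}(N)$ bounds all list lengths, a uniform integer in $[\Lambda!]$ can be reduced modulo the length of the list.

Move from the real experiment to the ideal one in $\ell\tau$ steps. Each step takes one pair $(l,S)$ and makes $\varphi_{B^*,l,S}$ always drawn from $\mathcal Y$. By Lemma 14, for large $N$, some step lowers the success probability by at least
$$\zeta:=2^{-\ell}/(8\ell\tau)\ge1/\mathrm{poly}(N).$$
By averaging, fix all randomness other than this one formula so that the gap remains at least $\zeta$. The fixed choice has $S\not\supset Z_{B^*,l}$, since otherwise the step changes nothing. Hence the experiment never uses an honest proof of the remaining formula.

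Success is now a Boolean function $\Gamma(\varphi)$ of that formula, and
$$\mathbb E_{\varphi\sim\mathcal N}[\Gamma(\varphi)]-\mathbb E_{\varphi\sim\mathcal Y}[\Gamma(\varphi)]\ge\zeta.$$
This function has a circuit of polynomial size. The circuit hardwires the other formulas, the proofs $x^*$, the training cases and all random choices. It builds the instance from $\varphi$ and simulates the algorithm. Its size bound does not depend on $\mathcal Y$ or $\mathcal N$.

We finish with a minimax argument in the manner of Lipton and Young (1994). One player picks an unsatisfiable $\varphi$ and a satisfiable $\varphi'$. The other picks a circuit $\Gamma$ within the size bound and receives $\Gamma(\varphi)-\Gamma(\varphi')$. Against every mixed strategy of the first player, we have found a circuit that receives at least $\zeta$.

So some distribution on circuits receives at least $\zeta$ against every pair. Its acceptance probabilities on the two classes of formulas are separated by a gap of $\zeta$. By Hoeffding's inequality, some sample of $O(N/\zeta^2)$ circuits estimates all these probabilities within $\zeta/3$. Thresholding the sample average decides satisfiability at length $N$. Therefore $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

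The proof also covers algorithms that announce a wrong hypothesis with probability $1/m$, as the high-noise algorithm of Jia et al. may. Such errors lower the real success probability by at most $(2|\mathcal C|)^\ell/m=o(2^{-\ell})$.

## 5 Extension and an Open Problem

For instances that are not identifiable, Jia et al. propose the *clique stopping* rule: stop when no two surviving hypotheses have opposite signs on any test.

Call a pair of hypotheses *separated* if some test gives them opposite signs. Following the pair-counting idea of Golovin et al. (2010), let every $f_i(\psi)$ be the fraction of separated pairs in which $\psi$ eliminates at least one member. This is a coverage function with $\varepsilon\ge m^{-2}$. It equals $1$ exactly when the rule applies, which is the case on every complete history. Theorem 8 therefore gives the following.

**Corollary 15 (Non-identifiable Instances).** *Under clique stopping, ODTN with unknown noise has ratio $O(\sqrt{1+m/(s+1)}\,\log m)$ with $s$ training cases.*

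For $1/2<p<1$ we have proved only a lower bound. Theorem 8 applies to $p$-bounded noise, but it compares with $\mathrm{OPT}$, which can exceed $\mathrm{OPT}_p$. We leave open whether $e_p$ is the correct exponent in this range.

## Appendix A. Proof of Lemma 11: The Base Verifier

We use the following theorem of Håstad (2001). For every constant $\delta_0>0$, there is a polynomial-time map from formulas to lists of equations $y(\alpha)y(\alpha')y(\alpha'')=\sigma$, each in three distinct $\pm1$-valued variables, with two properties.

- If the formula is satisfiable, some assignment satisfies at least a $1-\delta_0$ fraction of the equations.
- Otherwise, no assignment satisfies more than a $\frac12+\delta_0$ fraction.

Take $\delta_0=\min\{\delta/9,\,1/(2k^2)\}$.

**A trilinear bound.** Draw a uniform equation with its variables in uniformly random order, and set
$$H(h,h',h'')=\mathbb E[\sigma\,h(\alpha)h'(\alpha')h''(\alpha'')].$$
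This is a symmetric trilinear form. Suppose the formula is unsatisfiable. Considering both $y$ and $-y$ gives $|H(y,y,y)|\le2\delta_0$ for every assignment $y$. The three variables are distinct, so this bound extends by multilinearity to all $y$ with values in $[-1,1]$.

For $\chi\in\{\pm1\}^3$, put $y_\chi=\chi_1h+\chi_2h'+\chi_3h''$. The polarization identity states that
$$H(h,h',h'')=\frac1{48}\sum_\chi\chi_1\chi_2\chi_3\,H(y_\chi,y_\chi,y_\chi).$$
Hence, for all $h,h',h''$ with values in $[-1,1]$,
$$|H(h,h',h'')|\le\frac{8\cdot27}{48}\cdot2\delta_0\le\delta.\tag{6}$$

**The verifier.** For each cell $(i,j)$, independently draw an ordered equation $(\alpha_{ij},\alpha'_{ij},\alpha''_{ij},\sigma_{ij})$. Each of the $K$ coordinates receives a tuple of variables, which is its entry of $u$, and a sign, which is its entry of $\sigma$.

- Row $i$ receives $(\alpha_{ij})_{j\in[k]}$ and the sign $+1$.
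- Column $j$ receives $(\alpha'_{ij})_{i\in[k]}$ and the sign $+1$.
- Cell $(i,j)$ receives $\alpha''_{ij}$, $(\alpha_{ij'})_{j'\ne j}$ and $(\alpha'_{i'j})_{i'\ne i}$, and the sign $\sigma_{ij}$.

Since $k$ is constant, there are polynomially many outcomes of the draw and polynomially many tuples. We number the tuples within $[N']$.

**Part (a).** Let each coordinate answer with the product of a good assignment over its tuple. If the equation of cell $(i,j)$ is satisfied, the signed answer of that cell equals the answer of row $i$ times the answer of column $j$. All $k^2$ equations are satisfied with probability at least $1-k^2\delta_0\ge1/2$.

**Part (b).** The set $J$ contains some cell $(i,j)$. Fix the equations of all other cells. The product of the signs over $J$ is then a fixed sign times $\sigma_{ij}$. Each tuple depends on at most one of $\alpha_{ij},\alpha'_{ij},\alpha''_{ij}$. So the product of the $K$ functions factors as $h(\alpha_{ij})h'(\alpha'_{ij})h''(\alpha''_{ij})$, with all factors in $[-1,1]$. Apply (6) and average over the fixed equations. ∎

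## Appendix B. Proof of Lemma 12: The Tagged Verifier

**Part (a).** Take $y_1,\dots,y_K$ for $\varphi_S$ from Lemma 11(a). Let $F_j(\mathbf u,\boldsymbol\sigma)$ be the $S$-entry of $\boldsymbol\sigma$ times the value of $y_j$ at the $S$-entry of $\mathbf u$. Then $F[\xi]$ is the coordinatewise product of $\mu^S$ and $(\sigma_j^Sy_j(u_j^S))_j$. If $a\in S$, then $\mu^S\in\mathcal C$. The claim follows because $\mathcal C$ is a group.

**Part (b).** The proof has two steps.

**Step 1: A bound for each dual word.** Fix a table $F$ and a nonempty $J\in\mathcal C^\perp$, and put
$$E_a(J)=\mathbb E_{\xi\sim Q_a}\Big[\prod_{j\in J}F_j(\mathbf u_j,\boldsymbol\sigma_j)\Big].$$
We claim that
$$\sum_{a\notin Z}|E_a(J)|\le2.\tag{7}$$

Expand each $F_j(\mathbf u,\cdot)$ in the Fourier basis of $\{\pm1\}^{\mathcal S}$, with coefficients $\widehat F_j(\mathbf u,X)$ for $X\subseteq\mathcal S$. By Parseval's identity, their squares sum to at most $1$. By oddness, $\widehat F_j(\mathbf u,\emptyset)=0$.

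Thus $E_a(J)$ is a sum of at most $2^{\tau K}$ terms, one for each family $(X_j)_{j\in J}$ of nonempty sets. Writing $J_S=\{j\in J:S\in X_j\}$, such a term is
$$\mathbb E\Big[\prod_{j\in J}\widehat F_j(\mathbf u_j,X_j)\prod_S\prod_{j\in J_S}\sigma_j^S\Big]\cdot\prod_S\mathbb E\Big[\prod_{j\in J_S}\mu_j^S\Big].$$
The product of the mask expectations is $1$ if $J_S=\emptyset$ for all $S\not\ni a$ and $J_S\in\mathcal C^\perp$ for all $S\ni a$. Otherwise it is $0$. Fix $a\notin Z$ and consider a term in which this product is $1$.

- **Case 1: $J_S\ne\emptyset$ for some $S\not\supset Z$.** Then $\varphi_S$ is unsatisfiable. Fix the samples of all other tags. Each $\widehat F_j(\mathbf u_j,X_j)$ becomes a function of $u_j^S$ with values in $[-1,1]$. By Lemma 11(b), applied to $J_S$, the term has absolute value at most $\delta$.
- **Case 2: every tag with $J_S\neq\emptyset$ contains $Z$.** Such a tag also contains $a$, so it equals $S_a:=Z\cup\{a\}$. The sets $X_j$ are nonempty, so $X_j=\{S_a\}$ for all $j\in J$. There is only one such term.

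Choose distinct $j,j'\in J$. All Fourier coefficients lie in $[-1,1]$, so
$$|E_a(J)|\le2^{\tau K}\delta+\tfrac12\,\mathbb E\Big[\widehat F_j(\mathbf u_j,\{S_a\})^2+\widehat F_{j'}(\mathbf u_{j'},\{S_a\})^2\Big].$$
The distributions of $\mathbf u_j$ and $\mathbf u_{j'}$ do not depend on $a$, and the tags $S_a$ are distinct. By Parseval's identity, the second terms sum over $a\notin Z$ to at most $1$. The first terms sum to at most $q2^{\tau K}\delta=1$. This proves (7).

**Step 2: Summing over the dual.** Let $x$ be admissible. Clip its values to $[-\beta,\beta]$, and write the result as $\beta F$ for a table $F$. By (3) and (7),
$$\sum_{a\notin Z}\mathbb E_{Q_a}\big[P(\beta F[\xi])\big]\le\frac{|\mathcal C|}{2^K}\Big(q+2\sum_{J\subseteq[K]}\beta^{|J|}\Big)\le3|\mathcal C|p^K.$$
Here we used $q\le(2p)^K$ and $\sum_J\beta^{|J|}=(1+\beta)^K=(2p)^K$.

The first expression in (3) shows that $P(\beta F[\xi])\le|\mathcal C|p^K$ always. The letters of $Z$ have total weight less than $1$, so they contribute at most $|\mathcal C|p^K$.

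It remains to undo the clipping. Each $\boldsymbol\sigma_j$ is uniform on $\{\pm1\}^{\mathcal S}$, because the masks are independent and have unbiased coordinates. So a query reads a clipped position with probability at most $K2^{1-\tau}\le2^{-K}$, by (2). Summed over all letters, this changes the total by at most $q2^{-K}\le p^K$.

The three contributions add up to at most $5|\mathcal C|p^K$. ∎
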